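\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\def\R{\mathbb R}\def\E{\mathbb E}\def\sP{\mathbb P}
\def\cP{\mathcal P}\def\cE{\mathcal E}\def\cR{\mathcal R}
\def\cV{\mathcal V}\def\cH{\mathcal H}
\def\d{\mathrm d}\def\eps{\varepsilon}
\DeclareMathOperator{\Res}{Res}

\title{Riccati Poles and Optimal Regret for Episodic Linear-Quadratic Reinforcement Learning with Time-Varying Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-horizon linear-quadratic problems can be learned with logarithmic regret and no exploration, because the optimal feedback gain moves in time while the system does not. We ask how much of this effect survives when the unknown coefficients also vary within an episode. The answer depends on the complex poles of the Riccati solution. Let the state coefficient be analytic in the Bernstein ellipse with parameter $\rho$, and let the control coefficient be a polynomial of bounded degree. Let $\kappa\le\rho$ be the parameter of the largest ellipse in which some nontrivial combination of the rows of the optimal gain has no pole. We prove that the local minimax regret over $M$ episodes has order
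\[
M^{\min\{\ln\kappa/\ln\rho,\;1/2\}},
\]
up to constants when the poles are simple and up to powers of $\ln M$ otherwise. Every exponent in $(0,1/2]$ occurs, even for scalar systems. One least-squares algorithm attains these rates without knowing $\kappa$. For time-invariant systems, we also show that the identifiability condition of Basei, Guo, Hu and Zhang is equivalent to the presence of a pole in every such combination.
\end{abstract}

\section{Introduction}

A basic question in reinforcement learning (RL) for linear-quadratic (LQ) control is whether the data produced by a good controller suffice to improve it. When they do, the regret is typically logarithmic. When they do not, the learner pays for exploration and incurs square-root regret.

\subsection{Discrete-time RL}

For ergodic LQ problems, square-root regret is attained, up to logarithms, by optimism \cite{AS} and by certainty equivalence with added noise \cite{MTR}. This order is optimal in general \cite{SF}, and \cite{ZS} traces the obstruction to a singular Fisher information under the optimal policy. Prior knowledge of the system can reduce the regret to a power of the logarithm \cite{CCK,VZL}, although an error in that knowledge adds a linear term to the bound \cite{LRM}.

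Finite-dimensional affine models have recently been classified by Liu. On neighbourhoods that shrink like the inverse fourth root of the horizon, the minimax regret is bounded, logarithmic or of square-root order \cite{LiuA}. On fixed parameter sets with partial observations other powers appear, and their exponents are always rational \cite{LiuB}.

\subsection{Continuous-time RL}

Basei, Guo, Hu and Zhang \cite{BGHZ} discovered that a finite horizon can replace exploration. A feedback gain $K$ reveals only the closed-loop matrix $A+BK_t$. But the optimal gain depends on $t$, and this separates the constant matrices $A$ and $B$ whenever
\begin{equation}\label{eq:id}
\{v\in\R^d\mid K_t^\top v=0\ \text{ for all }t\in[0,T]\}=\{0\}.
\end{equation}
They call this self-exploration, and deduce from it a high-probability regret bound of order $\ln M\ln\ln M$ over $M$ episodes. For linear-convex models, \cite{STZ} obtains expected regret $O((\ln M)^2)$ with self-exploration and high-probability regret $O(\sqrt M\ln M)$ without it. An $O(\ln M\ln\ln M)$ bound for linearly parametrized diffusions, uniform in the stepsize, is proved in \cite{BHX}. The unknown parameter in each of these bounds is finite-dimensional.

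\paragraph{Issues and challenges from time-varying coefficients.}
Self-exploration attributes all time dependence of the closed loop to the controller. Many episodic systems have a time dependence of their own, such as a daily profile that repeats in every episode. If $A_t$ is an unknown function, then a change in $B$ can be concealed by a change in $A$, and \eqref{eq:id} no longer helps.

This raises two questions. A) How much time variation can self-exploration tolerate? B) Which feature of the system then determines the regret? Counting derivatives cannot answer them, since the gain is analytic whenever the coefficients are. What distinguishes the gain from the coefficients is that the Riccati equation is nonlinear and blows up at complex times.

\paragraph{Our work and contributions.}
We let $A$ range over a class of analytic functions and $B$ over polynomials of bounded degree.
\begin{itemize}[leftmargin=*]
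\item We give a least-squares algorithm that measures how much its greedy policy explores and perturbs the policy only if this is too little. It needs no warm start, and its regret bound adapts to the true system (Theorem \ref{thm:upper}).
\item We determine the optimal regret exponent from the location of the poles of the gain, in every dimension (Theorem \ref{thm:main}). In the same local sense as \cite{LiuA}, the exponents fill the interval $(0,1/2]$. In particular they need not be rational.
\item We prove that a time-invariant system has the required poles exactly when \eqref{eq:id} holds (Proposition \ref{prop:const}). At such a system the regret is of order $\ln M$ if the model allows polynomial time variation, $M^{\Theta(1/\ln\ln M)}$ if it allows variation of exponential type, and a power of $M$ if it allows analytic variation.
\end{itemize}
To our knowledge, these are the first matching bounds below $\sqrt M$ for LQ-RL with a nonparametric time-varying drift. For constant coefficients, the upper bound removes the extra logarithms of \cite{BGHZ,STZ}. Like \cite{STZ}, and unlike \cite{BGHZ}, it uses a known bound on the parameters.

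Several ideas come from earlier work. That a regressor can be separated from a smoother nuisance function is familiar in spatial statistics \cite{Pac,GOD,DS}. Our estimation bound uses the projection argument for partially linear models \cite{Rob}. Bounding the available information by the regret follows \cite{SF,ZS}, and the averaging over translated pairs in our lower bound is used in \cite[Section 6]{LiuB}. The relation between ellipses and polynomial approximation is due to Bernstein; see \cite[Chapter 8]{Tre}.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm of vectors and matrices. For functions on $[0,T]$ we use the norms $\|\cdot\|_\infty$, $\|\cdot\|_{L^2}$ and
\[
\|f\|_*=\Big(\int_0^T t\,|f_t|^2\,\d t\Big)^{1/2}.
\]
The space of polynomials of degree less than $p$ with coefficients in $E$ is $\cP_p(E)$. The Chebyshev polynomials of $[0,T]$ are $\phi_j(t)=\cos(j\arccos(2t/T-1))$. The Bernstein ellipses are
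\[
\cE_r=\{z\in\mathbb C\mid |z|+|z-T|<\tfrac T2(r+r^{-1})\},\quad r>1,\qquad \cE_\infty=\mathbb C.
\]
The positive constants $c,C$ may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\section{Problem formulation and main results}

\subsection{Linear-quadratic reinforcement learning with time-varying coefficients}

For $\theta=(A,B)\in C([0,T];\R^{n\times n}\times\R^{n\times d})$, consider the problem of minimizing
\begin{equation}\label{eq:lq}
\E\int_0^T(X_t^\top QX_t+U_t^\top RU_t)\,\d t,\qquad
\d X_t=(A_tX_t+B_tU_t)\,\d t+\d W_t,\quad X_0=x_0,
\end{equation}
where $W$ is a standard Brownian motion in $\R^n$. For $Q\succeq0$ and $R\succ0$, the Riccati equation
\begin{equation}\label{eq:ric}
\dot P+A^\top P+PA-PBR^{-1}B^\top P+Q=0,\qquad P_T=0,
\end{equation}
has a unique solution $P^\theta\succeq0$ on $[0,T]$. The optimal control is $U_t=K^\theta_tX_t$, with $K^\theta=-R^{-1}B^\top P^\theta$; see \cite[Chapter 6]{YZ}.

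The controller faces the same $\theta$ in every episode, with independent noises. She knows only that $\theta$ belongs to
\[
\Theta=\Big\{(A,B)\;\Big|\;A=\sum_{j\ge0}A^{(j)}\phi_j,\ \ |A^{(j)}|\le w_j,\ \ B\in\cP_q(\R^{n\times d}),\ \ \|B\|_\infty\le L\Big\}.
\]

\begin{Assumption}\label{H}
We have $T,L>0$, $n,d,q\ge1$, $x_0\in\R^n$, $R\succ0$, $Q\succeq0$ and $Q\neq0$. The weights are of one of the following types.
\begin{enumerate}[noitemsep]
\item[\rm(A)] Analytic: $w_j=L\rho^{-j}$ with $\rho\in(1,\infty)$.
\item[\rm(E)] Exponential type: $w_j=L\sigma^j/j!$ with $\sigma>0$. We then set $\rho=\infty$.
\item[\rm(P)] Polynomial: $w_j=L\mathbf 1_{\{j<\bar p\}}$ with $\bar p\ge1$. We then set $\rho=\infty$.
\end{enumerate}
\end{Assumption}

In each case $A$ extends holomorphically to $\cE_\rho$. Conversely, any $A$ with a bounded holomorphic extension to $\cE_\rho$ is of type (A) for some $L$. Trigonometric polynomials are of type (E). Type (P) with $\bar p=q=1$ is the constant model of \cite{BGHZ}.

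A learning algorithm chooses the policy for each episode as a measurable function of the earlier trajectories and an independent random seed. A policy is any nonanticipative functional of the current trajectory with at most linear growth, so learning within an episode is allowed. By Girsanov's theorem, the state equation then has a weak solution that is unique in law.

Let $\Delta_i(\theta)$ be the expected cost of episode $i$ minus the optimal cost. Completing the square in \eqref{eq:lq} gives
\begin{equation}\label{eq:gap}
\Delta_i(\theta)=\E^\theta\int_0^T(U^i_t-K^\theta_tX^i_t)^\top R\,(U^i_t-K^\theta_tX^i_t)\,\d t .
\end{equation}
The regret is $\cR^\theta(M)=\sum_{i=1}^M\Delta_i(\theta)$. As in \cite{LiuA}, we measure the difficulty of a system $\theta^\star$ by its local minimax regret
\begin{equation}\label{eq:minimax}
\cR^\star(M)=\inf_{\text{algorithms}}\ \sup\big\{\cR^\theta(M)\mid\theta\in\Theta,\ \|\theta-\theta^\star\|_\infty\le M^{-1/4}\big\}.
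\end{equation}
The algorithms in the infimum may depend on $\theta^\star$ and $M$. Ours depends on neither.

\subsection{Least-squares algorithm and its regret bound}

With $m$ episodes of data, we fit $A$ by a polynomial of degree less than
\[
p(m)=\min\Big\{p\ge1\;\Big|\;\sum_{j\ge p}w_j\le m^{-1/2}\Big\}\le C\ln(2m).
\]
The part of a gain $K$ that such polynomials cannot imitate is measured by
\begin{equation}\label{eq:ep}
e_p(K)=\min\big\{\|a+K^\top v\|_*\mid a\in\cP_p(\R^n),\ v\in\cP_q(\R^d),\ \|v\|_*=1\big\}.
\end{equation}
This number is nonincreasing in $p$, and its square is the least eigenvalue of a $dq\times dq$ matrix. When $q=1$, condition \eqref{eq:id} for $K^\theta$ says that $e_1(K^\theta)>0$, because $K_T^\theta=0$.

Given $m$ trajectories and $p=p(m)$, let $\tilde\theta$ minimize
\begin{equation}\label{eq:ls}
\sum_{i=1}^m\Big(\frac12\int_0^T|A_tX^i_t+B_tU^i_t|^2\,\d t-\int_0^T(A_tX^i_t+B_tU^i_t)^\top\d X^i_t\Big)
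\end{equation}
over $\cP_p(\R^{n\times n})\times\cP_q(\R^{n\times d})$. If there is no unique minimizer, set $\tilde\theta=0$. The estimate $\hat\theta$ is the $\|\cdot\|_*$-projection of $\tilde\theta$ onto the compact convex set $\{(A,B)\in\Theta\mid\deg A<p\}$.

For exploration we use independent matrices $\Xi^i$, each uniform among the $2dn$ matrices in $\R^{d\times n}$ that have one entry $\pm1$ and all other entries zero.

\begin{algorithm}[H]
\caption{Least-squares algorithm with a self-exploration test}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: the class $\Theta$ and any $\theta_0\in\Theta$.
\FOR{$\ell=0,1,\dots$}
\STATE Set $m_\ell=2^\ell$ and $p_\ell=p(m_\ell)$, and compute $K^{\theta_\ell}$.
\STATE Set $\eta_\ell=0$ if $e_{p_\ell}(K^{\theta_\ell})\ge m_\ell^{-1/4}$, and $\eta_\ell=m_\ell^{-1/4}$ otherwise.
\STATE Run $m_\ell$ episodes with $U^i_t=(K^{\theta_\ell}_t+\eta_\ell\Xi^i)X^i_t$.
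\STATE Let $\theta_{\ell+1}$ be the estimate $\hat\theta$ computed from these episodes.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
Suppose (H.\ref{H}) holds. There is a constant $C$, depending only on the data in (H.\ref{H}), such that for all $\theta,\theta_0\in\Theta$ and $M\ge1$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:upper}
\cR^\theta(M)\le C\sum_{\ell=0}^{\lfloor\log_2M\rfloor}\mu_\ell(\theta),\qquad
\mu_\ell(\theta)=\min\big\{\sqrt{m_\ell},\ e_{p_\ell}(K^\theta)^{-2}\big\}.
\end{equation}
Moreover, $\sP^\theta(\eta_\ell>0)\le C\mu_\ell(\theta)/\sqrt{m_\ell}$ for all $\ell$.
\end{Theorem}

In particular, the regret is at most $C\sqrt M$ on all of $\Theta$.

\subsection{Riccati poles and the optimal regret}

Fix $\theta^\star=(A,B)\in\Theta$ and write $K^\star=K^{\theta^\star}$. The linear system
\begin{equation}\label{eq:ham}
\dot Y=AY-BR^{-1}B^\top Z,\qquad \dot Z=-QY-A^\top Z,\qquad Y_T=I,\quad Z_T=0,
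\end{equation}
has a holomorphic solution on $\cE_\rho$. On $[0,T]$, the matrix $Y$ is the fundamental solution of $\dot Y=(A+BK^\star)Y$, and $P^{\theta^\star}=ZY^{-1}$. Hence $K^\star$ is meromorphic on $\cE_\rho$ and has no pole on $[0,T]$. Define
\[
\cV_r=\{v\in\cP_q(\R^d)\mid (K^\star)^\top v\text{ has no pole in }\cE_r\},\qquad
\kappa=\sup\{r\in(1,\rho]\mid\cV_r\ne\{0\}\}.
\]
The spaces $\cV_r$ are nested and finite-dimensional, so $\cV_\kappa\ne\{0\}$. If $\kappa<\rho$, then $K^\star$ must have a pole on $\partial\cE_\kappa$, and we denote by $k$ the largest order of such a pole. For a single input and constant $B$, the ellipse $\cE_\kappa$ is the first one to touch a pole of the gain.

For time-invariant systems, the existence of these poles is equivalent to the condition of \cite{BGHZ}.

\begin{Proposition}\label{prop:const}
Let $\theta^\star$ be constant in time, and define $\kappa$ with $\rho=\infty$. For every $q\ge1$, we have $\kappa<\infty$ if and only if $K^\star$ satisfies \eqref{eq:id}.
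\end{Proposition}

Our main result converts the position of the poles into the optimal regret.

\begin{Theorem}\label{thm:main}
Suppose (H.\ref{H}) holds and $\theta^\star\in\alpha\Theta$ for some $\alpha\in(0,1)$. The following hold for $M\ge3$, with constants independent of $M$.
\begin{enumerate}[(1)]
\item For type {\rm(A)}, let $\gamma=\ln\kappa/\ln\rho$. If $\gamma>1/2$, then $\cR^\star(M)\asymp\sqrt M$. If $\gamma\le1/2$, then
\[
cM^\gamma(\ln M)^{-2(k-1)}\le\cR^\star(M)\le CM^\gamma(\ln M)^{2(k-1)}.
\]
In particular, $\cR^\star(M)\asymp M^\gamma$ in the latter case if the poles on $\partial\cE_\kappa$ are simple.
\item For type {\rm(E)}, if $\kappa<\infty$, then
\[
\cR^\star(M)=M^{(\ln\kappa+o(1))/\ln\ln M}\qquad\text{as }M\to\infty.
\]
If $e_p(K^\star)=0$ for some $p$, then $\cR^\star(M)\asymp\sqrt M$.
\item For type {\rm(P)}, we have $\cR^\star(M)\asymp\ln M$ if $e_{\bar p}(K^\star)>0$, which holds whenever $\kappa<\infty$. Otherwise $\cR^\star(M)\asymp\sqrt M$.
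\end{enumerate}
Algorithm \ref{alg} attains all the upper bounds. Whenever the stated bound is $O(M^\beta)$ for some $\beta<1/2$, the algorithm explores in only finitely many cycles, almost surely under $\theta^\star$.
\end{Theorem}

The theorem leaves out one case: type (E) when $(K^\star)^\top v$ is entire for some $v\ne0$ but is a polynomial for no $v\ne0$. By Proposition \ref{prop:const}, this cannot happen at a time-invariant system.

\begin{Remark}[\textbf{Every exponent occurs}]
Take $n=d=q=1$, $Q=R=1$ and $\theta^\star=(0,b)$ with $0<b<L$. Then $K^\star_t=-\tanh(b(T-t))$. Its poles are simple, and the nearest ones are $T\pm\mathrm i\pi/(2b)$. For type (A), Theorem \ref{thm:main} gives $\cR^\star(M)\asymp M^\beta$ with
\[
\beta=\min\Big\{\frac12,\ \frac{\operatorname{arcosh}\big(y+\sqrt{1+y^2}\big)}{\ln\rho}\Big\},\qquad y=\frac{\pi}{2bT}.
\]
The exponent equals $1/2$ up to a critical horizon and then decreases continuously to zero as $T\to\infty$.
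\end{Remark}

\begin{Remark}[\textbf{Limits of self-exploration}]
The restrictions on $A$ and $B$ are both needed for regret below $\sqrt M$. For a fixed $\theta^\star$, we have $\gamma=1$ once $\rho$ is close enough to $1$, so analyticity alone is insufficient. For a fixed $\rho$ and $r\in(\sqrt\rho,\rho)$, a real polynomial cancels the finitely many poles in $\cE_r$. Hence $\gamma>1/2$ once $q$ is large enough.

Proposition \ref{prop:const} fails for time-varying systems. In one dimension, $A_t=(T-t)/2$ and $B=Q=R=1$ give $K^\star_t=t-T$. This gain satisfies \eqref{eq:id}, yet the optimal regret has order $\sqrt M$ even if $A$ is known to be affine and $B$ constant.
\end{Remark}

\paragraph{Sketched proof of Theorem \ref{thm:main}.}
Consider type (A). After $m$ episodes, the closed-loop matrix is known to accuracy about $m^{-1/2}$. Adding $huv^\top$ to $B$ could be concealed by subtracting $huv^\top K^\star$ from $A$. For the worst $v$, the Chebyshev coefficients of this correction have size $h\kappa^{-j}$. The class admits it only up to the degree $p$ at which $h\kappa^{-p}\approx\rho^{-p}$, and the remainder goes unnoticed if $\rho^{-p}\approx m^{-1/2}$. The unresolved error is therefore $h\approx m^{(\gamma-1)/2}$. It costs $h^2$ per episode, and these costs sum to $M^\gamma$. Deliberate exploration is cheaper when $\gamma>1/2$.

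\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:main}}

We assume (H.\ref{H}) throughout. In Sections \ref{sec:stab} and \ref{sec:upper}, constants depend only on the data in (H.\ref{H}). In Sections \ref{sec:poles} and \ref{sec:lower}, they may also depend on $\theta^\star$ and on the chosen polynomial $v$.

\subsection{Stability of Riccati equations and moments of the state}\label{sec:stab}

\begin{Lemma}\label{lem:ric}
For all $\theta,\theta'\in\Theta$, $t\in[0,T]$ and $p\ge1$,
\begin{enumerate}[(1),noitemsep]
\item $|P^\theta_t-(T-t)Q|\le C(T-t)^2$ and $\|K^\theta\|_\infty+\|\dot K^\theta\|_\infty\le C$;
\item $|P^\theta_t-P^{\theta'}_t|\le C\int_t^T(T-s)|\theta_s-\theta'_s|\,\d s$;
\item $\|K^\theta-K^{\theta'}\|_\infty\le C\|\theta-\theta'\|_\infty$ and $\|K^\theta-K^{\theta'}\|_{L^2}\le C\|\theta-\theta'\|_*$;
\item $e_p(K^\theta)\le C/p$ and $|e_p(K^\theta)-e_p(K^{\theta'})|\le C\|K^\theta-K^{\theta'}\|_{L^2}$.
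\end{enumerate}
\end{Lemma}

\begin{proof}
The number $x^\top P^\theta_tx$ is the value of the noiseless problem started from $x$ at time $t$. Comparison with the zero control gives $|P^\theta_t|\le C(T-t)$. Item (1) now follows from \eqref{eq:ric} and the equivalence of norms on $\cP_q$.

Subtracting the two Riccati equations gives
\[
|\dot P_t^\theta-\dot P_t^{\theta'}|\le C|P_t^\theta-P_t^{\theta'}|+C(T-t)|\theta_t-\theta_t'|,
\]
and Gronwall's inequality yields (2). The integral in (2) is at most $T\|\theta-\theta'\|_*\sqrt{\ln(T/t)}$, which is square integrable in $t$. Together with $\|B-B'\|_\infty\le C\|B-B'\|_*$, this gives (3).

By Jackson's theorem, a $C$-Lipschitz function on $[0,T]$ is within uniform distance $C'/p$ of $\cP_p$. This proves the first part of (4). The second follows from \eqref{eq:ep}, since $\|v\|_\infty\le C\|v\|_*$ on $\cP_q$.
\end{proof}

\begin{Lemma}\label{lem:gauss}
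Let $\d X_t=F_tX_t\,\d t+\d W_t$ and $X_0=x_0$, where $F$ is deterministic and $\|F\|_\infty\le C$. For a bounded deterministic matrix function $G$, the variable $\xi=\|GX\|_{L^2}^2$ satisfies
\[
c\|G\|_*^2\le\E\xi\le C\|G\|_{L^2}^2,\qquad \E\xi^2\le3(\E\xi)^2 .
\]
\end{Lemma}

\begin{proof}
Variation of constants shows that $X$ is Gaussian and that $ctI\preceq\E[X_tX_t^\top]\preceq CI$. This gives the first claim. A real Gaussian variable $y$ with any mean satisfies $\E y^4\le3(\E y^2)^2$. Apply this to each coordinate of $G_tX_t$ and use Minkowski's inequality to obtain the second claim.
\end{proof}

\subsection{Poles and polynomial approximation of feedback gains}\label{sec:poles}

Let $\zeta:\mathbb C\setminus[0,T]\to\{|\zeta|>1\}$ be the conformal map defined by $z=\frac T2+\frac T4(\zeta+\zeta^{-1})$. Then $\partial\cE_r=\{|\zeta|=r\}$ and $\phi_j=(\zeta^j+\zeta^{-j})/2$. A function $f$ that is holomorphic near $[0,T]$ has an absolutely convergent expansion $f=\sum_jc_j(f)\phi_j$. For $j\ge1$,
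\begin{equation}\label{eq:cheb}
c_j(f)=\frac2\pi\int_0^T\frac{f(t)\phi_j(t)}{\sqrt{t(T-t)}}\,\d t
=\frac1{\pi\mathrm i}\oint f\,\zeta^{-j-1}\zeta'\,\d z,
\end{equation}
where the contour is a thin Bernstein ellipse. Suppose $f$ is meromorphic near $\overline{\cE_r}$, with poles $z_i\in\cE_r$ and none on the boundary. Moving the contour to $\partial\cE_r$ gives
\begin{equation}\label{eq:res}
\Big|c_j(f)+2\sum_i\Res_{z_i}\big(f\,\zeta^{-j-1}\zeta'\big)\Big|\le2r^{-j}\max_{\partial\cE_r}|f|.
\end{equation}

\begin{Proposition}\label{prop:poles}
There is $v\in\cV_\kappa$ with $v_T\ne0$. For such a $v$, the function $g=(K^\star)^\top v$ satisfies $|c_j(g)|\le C_rr^{-j}$ for every $r\in(1,\kappa)$. If $\kappa<\rho$, then for all $j\ge0$ and $p\ge1$,
\begin{equation}\label{eq:twosided}
|c_j(g)|\le C(j+1)^{k-1}\kappa^{-j},\qquad e_p(K^\star)\ge c\,p^{1-k}\kappa^{-p}.
\end{equation}
\end{Proposition}

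\begin{proof}
Take a nonzero element of $\cV_\kappa$ and divide it by the largest possible power of $T-t$. The result remains in $\cV_\kappa$, because $K^\star$ is holomorphic at $T$. The first bound on $c_j(g)$ is \eqref{eq:res} with no poles.

Now let $\kappa<\rho$. Choose $r\in(\kappa,\rho)$ so that $K^\star$ has no pole in $\overline{\cE_r}\setminus\overline{\cE_\kappa}$. The poles of $g$ in $\cE_r$ lie on $\partial\cE_\kappa$ and have order at most $k$. Each residue in \eqref{eq:res} is therefore $O(j^{k-1}\kappa^{-j})$, which proves the first part of \eqref{eq:twosided}.

For the second part, let $z_1,\dots,z_J$ be the poles of $K^\star$ in $\overline{\cE_\kappa}$. Let $k_1,\dots,k_J$ be their orders, and put $N=\sum_ik_i$. For $b\in\cP_q(\R^d)$ and $0\le s<k_i$, define
\[
\Lambda_{i,s}(b)=\Res_{z_i}\big((z-z_i)^s(K^\star)^\top b\big).
\]
If all these vectors vanish, then $b\in\cV_r=\{0\}$. Hence $\|b\|_*\le C\max_{i,s}|\Lambda_{i,s}(b)|$.

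We recover each $\Lambda_{i,s}(b)$ from a single Chebyshev coefficient. Fix $i,s,p$ and set $j=p+N+2$. Hermite interpolation gives a complex polynomial $\chi$ of degree less than $N$ that vanishes to order at least $k_l$ at each $z_l$ with $l\ne i$, and satisfies
\[
\chi(z)=\frac{(z-z_i)^s\,\zeta(z)^{j+1}}{z(T-z)\,\zeta'(z)}+O\big((z-z_i)^{k_i}\big)\qquad\text{as }z\to z_i.
\]
The interpolation nodes do not depend on $j$, and the data involve at most $k_i-1$ derivatives of $\zeta^{j+1}$. So the coefficients of $\chi$ are bounded by $Cj^{k_i-1}|\zeta(z_i)|^j$. This is at most $Cj^{k-1}\kappa^j$, since either $k_i\le k$ or $|\zeta(z_i)|<\kappa$.

Let $(a,b)$ attain the minimum in \eqref{eq:ep} for $K^\star$, and put $f=z(T-z)\chi\,(K^\star)^\top b$. By \eqref{eq:res},
\[
|c_j(f)+2\Lambda_{i,s}(b)|\le Cj^{k-1}\kappa^jr^{-j}.
\]
The polynomial $z(T-z)\chi a$ has degree less than $j$, so adding it to $f$ does not change $c_j(f)$. The real integral in \eqref{eq:cheb} then gives
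\[
|c_j(f)|\le\|\chi\|_\infty\int_0^T\sqrt{t(T-t)}\,|a_t+(K^\star_t)^\top b_t|\,\d t\le Cj^{k-1}\kappa^j\,e_p(K^\star).
\]
Maximizing over $i$ and $s$, we obtain $1\le Cj^{k-1}\kappa^j(e_p(K^\star)+r^{-j})$. As $r>\kappa$, this proves the bound for large $p$. The remaining values follow because $e_p$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:const}]
If \eqref{eq:id} fails, then $(K^\star)^\top v\equiv0$ for a constant $v\ne0$, and so $\kappa=\infty$. Conversely, assume \eqref{eq:id}, and let $v$ be a real polynomial for which $(K^\star)^\top v$ is entire. We must show that $v=0$. With $P=P^{\theta^\star}$ and $u=R^{-1}v$, the scalar function
\[
f=u^\top B^\top PBu=-(Bu)^\top(K^\star)^\top v
\]
is entire.

Restrict $(A,B,Q)$ to the controllable subspace, and then take the quotient by the unobservable subspace of the restriction. This produces a controllable and observable triple $(\bar A,\bar B,\bar Q)$. By uniqueness for \eqref{eq:ric}, the restriction of the form $P$ to the controllable subspace is the pullback of the Riccati solution $\bar P$ of this triple. Hence $B^\top PB=\bar B^\top\bar P\bar B$. The matrix $\bar B$ is injective. Indeed, $\bar Bx=0$ implies $P_tBx=0$ on $[0,T]$ because $P_t\succeq0$, and then $x=0$ by \eqref{eq:id}.

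Put $S=\bar BR^{-1}\bar B^\top$. For a controllable and observable triple, the algebraic Riccati equation has a solution $P_+\succ0$ for which $F_+=\bar A-SP_+$ is Hurwitz \cite{LR}. Applying this fact to $-\bar A$ gives a solution $P_-\prec0$ for which $-F_-$ is Hurwitz, where $F_-=\bar A-SP_-$. The matrices
\[
C_+=-(P_+-P_-)^{-1}P_-,\qquad C_-=(P_+-P_-)^{-1}P_+
\]
are invertible. With $Y_\pm=\exp((t-T)F_\pm)C_\pm$, the solution of \eqref{eq:ham} for the reduced triple is $Y=Y_++Y_-$ and $Z=P_+Y_++P_-Y_-$. Therefore
\[
\bar P=(P_++P_-H)(I+H)^{-1},\qquad H=Y_-Y_+^{-1}.
\]
On the real line, $H$ decays exponentially at $-\infty$ and $H^{-1}$ decays exponentially at $+\infty$. Define the polynomials $f_\pm=u^\top\bar B^\top P_\pm\bar Bu$. Then $f-f_+$ decays exponentially at $-\infty$, and $f-f_-$ decays exponentially at $+\infty$.

Both $\det Y$ and $f\det Y$ are entire of exponential type. By Lindel\"of's theorem, an entire quotient of two such functions is again of exponential type \cite[Chapter III]{Koo}. Thus $(f-f_+)(f-f_-)$ is entire of exponential type and decays exponentially at both ends of $\R$. Its Fourier transform is real analytic because of the decay, and has compact support by the Paley--Wiener theorem. It is therefore zero, so $f\equiv f_+$ or $f\equiv f_-$.

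In either case, the polynomial $f_+-f_-$ tends to zero at one end of $\R$ and must vanish. Since $P_+-P_-\succ0$, we get $\bar Bu\equiv0$, and hence $v=0$.
\end{proof}

\subsection{Regret analysis of the least-squares algorithm}\label{sec:upper}

\paragraph{Step 1: Analysis of the performance gap.}
Fix the true parameter $\theta=(A,B)\in\Theta$, and put $D_\ell=\E\|K^{\theta_\ell}-K^\theta\|_{L^2}^2$. All gains used by the algorithm are uniformly bounded. By \eqref{eq:gap} and Lemma \ref{lem:gauss}, every episode $i$ in cycle $\ell$ satisfies
\begin{equation}\label{eq:cycle}
\Delta_i(\theta)\le C\big(D_\ell+\E\eta_\ell^2\big).
\end{equation}

\paragraph{Step 2: Error bound for parameter estimation.}
The number of fitted parameters grows with $m$, but only $dq$ directions in each row are poorly excited. For this reason the next bound contains no factor $p(m)$.

\begin{Proposition}\label{prop:est}
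Let $K=K^{\theta'}$ with $\theta'\in\Theta$. Let $p=p(m)$ and $0\le\eta\le m^{-1/4}$, and suppose that $\lambda=e_p(K)^2+\eta^2>0$. The estimate computed from $m$ episodes with gains $K+\eta\Xi^i$ satisfies
\[
\E\|\hat\theta-\theta\|_*^2\le\frac{C}{m\lambda}.
\]
\end{Proposition}

\begin{proof}
Let $\cH=\cP_p(\R^n)\times\cP_q(\R^d)$, and let $N=np+dq$ be its dimension. Since $p\le C\ln(2m)$ and $e_p(K)\le C/p$, we have
\begin{equation}\label{eq:dim}
N^2\le C\min\{\sqrt m,\lambda^{-1}\}.
\end{equation}
For $f=(a,b)\in\cH$, set $\|f\|_\cH^2=\E\int_0^T(a_t^\top X_t+b_t^\top U_t)^2\,\d t$, where $(X,U)$ is one episode. Conditioning on $\Xi$ and applying Lemma \ref{lem:gauss} gives
\[
\|f\|_\cH^2\ge c\,\E\|a+K^\top b+\eta\Xi^\top b\|_*^2
=c\Big(\|a+K^\top b\|_*^2+\frac{\eta^2}d\|b\|_*^2\Big)\ge \frac cd\lambda\|b\|_*^2 .
\]
So $\|\cdot\|_\cH$ is a Euclidean norm, and $\|a\|_*\le C(\|f\|_\cH+\|b\|_*)$. Let $\Pi$ be the orthogonal projection in $\cH$ with kernel $\cP_p(\R^n)\times\{0\}$. It has rank $dq$ and preserves the second component. Applying the last display to $\Pi f$, we obtain
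\begin{equation}\label{eq:norm}
\|f\|_*^2\le C\big(\|f\|_\cH^2+\lambda^{-1}\|\Pi f\|_\cH^2\big).
\end{equation}

Identify $\cH$ with $\R^N$ through an orthonormal basis. Define the regressor $\Psi^i_t\in\R^N$ by $f^\top\Psi^i_t=a_t^\top X^i_t+b_t^\top U^i_t$. The matrix
\[
V=\frac1m\sum_{i=1}^m\int_0^T\Psi^i_t(\Psi^i_t)^\top\d t
\]
has mean $I$. Let $\xi$ be the squared $L^2$-norm of one coordinate of $\Psi^i$. Since $\E\xi=1$, we have $\E[\xi\mid\Xi^i]\le2dn$, and Lemma \ref{lem:gauss} gives $\E\xi^2\le6dn$. By the Cauchy--Schwarz inequality and independence, each entry of $V$ has variance at most $C/m$. With $\Omega_0=\{|V-I|\le1/2\}$, it follows that
\begin{equation}\label{eq:gram}
\E|V-I|^2\le CN^2/m,\qquad\sP(\Omega_0^c)\le CN^2/m.
\end{equation}

Let $A^p=\sum_{j<p}A^{(j)}\phi_j$, so that $\|A-A^p\|_\infty\le m^{-1/2}$. Fix a row index. Let $\tilde f$ and $f^p$ be the corresponding rows of $\tilde\theta$ and $(A^p,B)$. Let $y^i$ and $\omega^i$ be the corresponding coordinates of $(A-A^p)X^i$ and $W^i$. On $\Omega_0$, the normal equations of \eqref{eq:ls} give
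\begin{equation}\label{eq:normal}
\tilde f-f^p=\nu+(V^{-1}-I)\nu+V^{-1}\beta,
\end{equation}
where
\[
\nu=\frac1m\sum_i\int_0^T\Psi^i_t\,\d\omega^i_t,\qquad \beta=\frac1m\sum_i\int_0^T\Psi^i_ty^i_t\,\d t.
\]
The It\^o isometry gives $\E[\nu\nu^\top]=I/m$. Hence $\E|\nu|^2=N/m$ and $\E|\Pi\nu|^2=dq/m$. The Burkholder--Davis--Gundy inequality, applied to each coordinate, gives $\E|\nu|^4\le CN^2/m^2$.

On $\Omega_0$, the operator norm of $V^{-1}-I$ is at most $2|V-I|\le1$. By \eqref{eq:gram} and \eqref{eq:dim},
\[
\E\big[\mathbf1_{\Omega_0}|(V^{-1}-I)\nu|^2\big]\le2\E\big[|V-I|\,|\nu|^2\big]\le CN^2m^{-3/2}\le C/m.
\]
Bessel's inequality for the empirical inner product shows that, on $\Omega_0$,
\[
|V^{-1}\beta|^2\le2\beta^\top V^{-1}\beta\le\frac2m\sum_i\|y^i\|_{L^2}^2,
\]
and the right side has mean at most $C/m$. Inserting these estimates into \eqref{eq:normal} and \eqref{eq:norm} yields
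\[
\E\big[\mathbf1_{\Omega_0}\|\tilde f-f^p\|_*^2\big]\le C(N+\lambda^{-1})/m.
\]
Sum over the rows. The projection that defines $\hat\theta$ does not increase the distance to $(A^p,B)$, and $\|\hat\theta-\theta\|_*\le C$ on $\Omega_0^c$. The total error is therefore at most $C(N^2+\lambda^{-1})/m$, and \eqref{eq:dim} completes the proof.
\end{proof}

\paragraph{Step 3: Proof of Theorem \ref{thm:upper}.}
Write $e=e_{p_\ell}(K^\theta)$ and $\hat e=e_{p_\ell}(K^{\theta_\ell})$. The test in Algorithm \ref{alg} ensures that $(\hat e^2+\eta_\ell^2)^{-1}\le\mu_\ell(\theta_\ell)$, and that $\mu_\ell(\theta_\ell)=\sqrt{m_\ell}$ whenever $\eta_\ell>0$. Apply Proposition \ref{prop:est} conditionally on the earlier cycles, and use Lemma \ref{lem:ric}(3). This gives
\begin{equation}\label{eq:rec}
m_\ell D_{\ell+1}\le C\,\E\mu_\ell(\theta_\ell),\qquad
m_\ell\E\eta_\ell^2=\sqrt{m_\ell}\,\sP(\eta_\ell>0)\le\E\mu_\ell(\theta_\ell).
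\end{equation}
In particular, $D_\ell\le Cm_\ell^{-1/2}$ for all $\ell$.

We now use this crude bound to improve \eqref{eq:rec}. If $e>0$, then Lemma \ref{lem:ric}(4) and Markov's inequality give $\sP(\hat e<e/2)\le CD_\ell e^{-2}$. Therefore
\[
\E\mu_\ell(\theta_\ell)\le4e^{-2}+C\sqrt{m_\ell}\,D_\ell\,e^{-2}\le Ce^{-2}.
\]
So $\E\mu_\ell(\theta_\ell)\le C\mu_\ell(\theta)$ in all cases, which proves the bound on $\sP(\eta_\ell>0)$.

By \eqref{eq:cycle} and \eqref{eq:rec}, cycle $\ell\ge1$ has regret at most $C(\mu_{\ell-1}(\theta)+\mu_\ell(\theta))$. Cycle $0$ has bounded regret, and $\mu_0(\theta)\ge c$. Since episode $M$ belongs to cycle $\lfloor\log_2M\rfloor$, summation gives \eqref{eq:upper}. \qed

\subsection{Regret lower bound and optimal rates}\label{sec:lower}

\begin{Proposition}\label{prop:lower}
Let $\theta^\star\in\alpha\Theta$ with $\alpha\in(0,1)$. Let $v\in\cP_q(\R^d)$ satisfy $v_T\neq0$, and put $g=(K^\star)^\top v$. For $p\ge0$, define
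\[
\eps_p=\sum_{j\ge p}|c_j(g)|,\qquad
\delta_p=\min\Big\{\frac{w_j}{|c_j(g)|}\;\Big|\;j<p,\ c_j(g)\ne0\Big\},
\]
with $\min\emptyset=\infty$. There is $c>0$ such that for all $M$ and all $p$ with $\delta_p>0$,
\begin{equation}\label{eq:lower}
\cR^\star(M)\ge c\sum_{m=1}^M\frac1{\sqrt M+\delta_p^{-2}+m\eps_p^2}.
\end{equation}
\end{Proposition}

\begin{proof}
Write $\theta^\star=(A,B)$, and choose a unit vector $u$ with $Qu\ne0$. Put $g^p=\sum_{j<p}c_j(g)\phi_j$ and
\[
\theta^h=\big(A-hu(g^p)^\top,\ B+huv^\top\big),\qquad0\le h\le\delta:=c_1\min\{M^{-1/4},\delta_p\}.
\]
We have $\|g^p\|_\infty\le\eps_0<\infty$. So for a small $c_1\le1$ independent of $p$ and $M$, all these parameters belong to the set in \eqref{eq:minimax}. We abbreviate $\theta^h$ by $h$ in superscripts and arguments.

Fix an algorithm. The sum in \eqref{eq:lower} is at most $\sqrt M$, so we may assume that $\cR^h(M)\le\sqrt M$ for all $h\in[0,\delta]$. Let $0\le h<h'\le\delta$, and set $\tau=h'-h$ and $G=K^{h'}-K^h$.

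\medskip\noindent\textbf{Step 1: Separation of the gains.}
By Lemma \ref{lem:ric}(1) and (2),
\begin{align*}
-RG_t&=\tau v_tu^\top P^{h'}_t+(B_t+huv_t^\top)^\top(P_t^{h'}-P_t^h)\\
&=\tau\big((T-t)v_Tu^\top Q+O((T-t)^2)\big),
\end{align*}
uniformly in $p,h,h'$. Since $v_Tu^\top Q\ne0$, we have $|G_t|\ge c\tau(T-t)$ on a fixed interval ending at $T$. Together with Lemma \ref{lem:ric}(3), this gives
\begin{equation}\label{eq:sep}
\|G\|_*\ge c\tau,\qquad\|G\|_\infty\le C\tau.
\end{equation}

\noindent\textbf{Step 2: Bound on the information.}
Under $\sP^h$, let $\bar X^i$ be the optimal state process for $\theta^h$ driven by $W^i$. By Gronwall's inequality and \eqref{eq:gap},
\begin{equation}\label{eq:couple}
\E^h\|X^i-\bar X^i\|_\infty^2\le C\Delta_i(h),\qquad\E^h\|X^i\|^2_\infty\le C(1+\Delta_i(h)).
\end{equation}
Let $\mathrm{KL}_m$ be the relative entropy of $\sP^h$ with respect to $\sP^{h'}$, restricted to the seed and the first $m\le M$ trajectories. Girsanov's theorem and the chain rule give
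\[
\mathrm{KL}_m=\frac{\tau^2}2\sum_{i=1}^m\E^h\big\|v^\top U^i-(g^p)^\top X^i\big\|_{L^2}^2.
\]
The integrand splits as
\[
v^\top U-(g^p)^\top X=v^\top(U-K^hX)+v^\top(K^h-K^\star)X+(g-g^p)^\top X.
\]
Using \eqref{eq:gap}, \eqref{eq:couple} and $mh^2\le\sqrt M$, we obtain
\begin{equation}\label{eq:kl}
\mathrm{KL}_m\le C\tau^2\big(\cR^h(m)+mh^2+m\eps_p^2\big)\le C\tau^2\big(\sqrt M+m\eps_p^2\big).
\end{equation}

\noindent\textbf{Step 3: Regret of one episode.}
We claim that
\begin{equation}\label{eq:two}
\mathrm{KL}_m\le2/24^2\quad\Longrightarrow\quad\Delta_m(h)+\Delta_m(h')\ge c\tau^2.
\end{equation}
By Lemma \ref{lem:gauss}, \eqref{eq:sep} and the Paley--Zygmund inequality, there is $c_2>0$ such that
\[
\sP^h\big(\|G\bar X^m\|_{L^2}\ge2c_2\tau\big)\ge1/12.
\]
In the identity
\[
U^m-K^{h'}X^m=-G\bar X^m+(U^m-K^hX^m)-G(X^m-\bar X^m),
\]
the last two terms have mean squared $L^2$-norm at most $C\Delta_m(h)$ under $\sP^h$. By Markov's inequality, the event $\Omega_1=\{\|U^m-K^{h'}X^m\|_{L^2}\ge c_2\tau\}$ satisfies
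\[
\sP^h(\Omega_1)\ge\frac1{12}-\frac{C\Delta_m(h)}{\tau^2},\qquad\sP^{h'}(\Omega_1)\le\frac{C\Delta_m(h')}{\tau^2}.
\]
This event depends only on the seed and the first $m$ trajectories. Under the hypothesis of \eqref{eq:two}, Pinsker's inequality shows that its two probabilities differ by at most $1/24$. This proves the claim.

\medskip\noindent\textbf{Step 4: Averaging.}
Set $\tau_m^2=c_3/(\sqrt M+\delta_p^{-2}+m\eps_p^2)$. For a small $c_3$, we have $\tau_m\le\delta/2$, and \eqref{eq:kl} allows us to apply \eqref{eq:two} to $(h,h+\tau_m)$ for every $h\in[0,\delta/2]$. Integrating in $h$ gives $\delta^{-1}\int_0^\delta\Delta_m(h)\,\d h\ge c\tau_m^2$. Summing over $m$ shows that $\sup_h\cR^h(M)\ge c\sum_m\tau_m^2$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the upper bounds. Let $\theta$ belong to the set in \eqref{eq:minimax}, and let $m_\ell\le M$. Lemma \ref{lem:ric} gives $e_{p_\ell}(K^\star)\le e_{p_\ell}(K^\theta)+Cm_\ell^{-1/4}$, and so $\mu_\ell(\theta)\le C\mu_\ell(\theta^\star)$. By Theorem \ref{thm:upper}, the regret of Algorithm \ref{alg} on this set is at most
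\begin{equation}\label{eq:local}
C\sum_{\ell\le\log_2M}\mu_\ell(\theta^\star)\le C\sqrt M.
\end{equation}
If $\kappa<\rho$, then \eqref{eq:twosided} gives $\mu_\ell(\theta^\star)\le Cp_\ell^{2k-2}\kappa^{2p_\ell}$. The definition of $p(m)$ gives
\begin{equation}\label{eq:pm}
\rho^{p(m)}\asymp\sqrt m\ \text{ for (A)},\qquad
p(m)\sim\frac{\ln m}{2\ln\ln m}\ \text{ for (E)},\qquad
p(m)\le\bar p\ \text{ for (P)}.
\end{equation}
The sum in \eqref{eq:local} is therefore at most $CM^\gamma(\ln M)^{2k-2}$ for type (A), and at most $C(\ln M)\,p(M)^{2k-2}\kappa^{2p(M)}$ for type (E). For type (P), it is at most $Ce_{\bar p}(K^\star)^{-2}\ln M$ whatever the value of $\kappa$, and \eqref{eq:twosided} shows that $e_{\bar p}(K^\star)>0$ when $\kappa<\infty$. This proves all the upper bounds.

In the cases with exponent below $1/2$, these estimates show that $\sum_\ell\mu_\ell(\theta^\star)/\sqrt{m_\ell}<\infty$. The assertion about exploration follows from Theorem \ref{thm:upper} and the Borel--Cantelli lemma.

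For the lower bounds, take $v$ from Proposition \ref{prop:poles}. Consider first types (A) and (E) with $\kappa<\rho$. Put $p=p(M)$ and $b=p^{k-1}\kappa^{-p}$. By \eqref{eq:twosided}, $\eps_p\le Cb$. The sequence $w_j\kappa^j$ is positive and eventually decreasing. Also $w_{p-1}\ge cM^{-1/2}$, by the minimality of $p$ and the bound $\sum_{j\ge i}w_j\le Cw_i$. Hence
\[
\delta_p\ge c\,p^{1-k}\min_{j<p}w_j\kappa^j\ge c\,p^{1-k}w_{p-1}\kappa^{p}\ge cM^{-1/2}b^{-1}.
\]
Every denominator in \eqref{eq:lower} is then at most $C(\sqrt M+Mb^2)$, so
\[
\cR^\star(M)\ge c\min\big\{\sqrt M,\ p(M)^{2-2k}\kappa^{2p(M)}\big\}.
\]
By \eqref{eq:pm}, this proves the lower bound in (1) for $\gamma\le1/2$ and in (2) for $\kappa<\infty$.

For type (A) with $\gamma>1/2$, Proposition \ref{prop:poles} gives $|c_j(g)|\le C\rho^{-j/2}$. The same computation, with $(\sqrt\rho,1)$ in place of $(\kappa,k)$, gives $\cR^\star(M)\ge c\sqrt M$.

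For any type, taking $p=0$ in \eqref{eq:lower} gives
\[
\cR^\star(M)\ge c\sum_{m=1}^M\frac1{\sqrt M+m}\ge c\ln M.
\]

Finally, suppose that $e_p(K^\star)=0$ for type (E), or for type (P) with $p=\bar p$. Then $(K^\star)^\top v\in\cP_p(\R^n)$ for some nonzero $v\in\cP_q(\R^d)$. Dividing $v$ by the largest possible power of $T-t$ preserves this property, so we may assume that $v_T\ne0$. For this $v$ we have $\eps_p=0$ and $\delta_p>0$, and \eqref{eq:lower} gives $\cR^\star(M)\ge c\sqrt M$.
\end{proof}

\end{document}
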